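# How Far d-Separation Can Fail in Feedback Models with Bounded Continuous Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-linear feedback model, d-separated variables can be conditionally dependent. This paper determines how large the dependence can be when the variables are real, the errors are independent, the equations are bounded and continuous in the variables, and the solution is almost surely unique. No derivatives or densities are assumed. Suppose that no strongly connected component contains more than two conditioning variables, and that $k$ components contain exactly two. Then the conditional distribution of two d-separated sets is a mixture of at most $2^k$ product distributions. Their conditional mutual information is therefore at most $k$ bits, and this bound is sharp. With three conditioning variables in one component there is no bound: a six-variable model is constructed in which the conditional mutual information is infinite.

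## 1. INTRODUCTION

Directed cyclic graphs represent systems of simultaneous equations with feedback. Spirtes (1995) and Koster (1996) showed that for linear systems with independent errors, d-separation implies conditional independence. Spirtes also showed that the implication fails for non-linear systems. His example is, up to the names of the variables,

$$X=\varepsilon_X,\qquad Y=\varepsilon_Y,\qquad Z_1=XZ_2+\varepsilon_1,\qquad Z_2=YZ_1+\varepsilon_2, \tag{1}$$

with independent standard normal errors. Here $X$ and $Y$ are d-separated given $\{Z_1,Z_2\}$ but conditionally dependent. His remedy was to apply d-separation to a *collapsed graph*, in which each input to a feedback loop becomes a parent of the whole loop. That criterion says nothing about $X$ and $Y$ given $\{Z_1,Z_2\}$.

Later work has taken two directions. Forré and Mooij (2017) and Bongers et al. (2021) extended the collapsed graph criterion, as σ-separation, to measurable equations under solvability conditions. Other results identify classes in which d-separation remains exactly valid:

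- discrete models whose ancestral subsystems are uniquely solvable (Pearl and Dechter, 1996, as corrected by Neal, 2000, and Forré and Mooij, 2017);
- models whose Jacobian factors suitably (Forré and Mooij, 2017);
- a class of stochastic differential equations with additive noise (Boeken and Mooij, 2026).

These results do not say how much of a d-separation relation survives when independence fails. I answer this for bounded continuous equations with an almost surely unique solution. The answer depends on how many conditioning variables lie in one strongly connected component. If no component contains more than two, each component that contains two contributes at most one bit of dependence. A component that contains three can contribute infinitely many bits, even if iterating the equations converges to the solution.

For a smooth two-variable loop with additive errors and densities, the one-bit bound is not hard to see. The Jacobian has the form $1-f'g'$, a difference of two products. The difficulty is that a continuous model need have no Jacobian, and conditional mutual information can jump upward in a limit of smooth models. The proof given here uses the topology of the plane instead.

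Section 2 contains definitions and three lemmas. Section 3 proves a theorem about two random equations in two unknowns. Section 4 derives the bound and shows that it is sharp. Section 5 constructs the model with three conditioning variables.

## 2. GRAPHS, MODELS AND RANKINGS

Sets of variables and terms being defined appear in boldface. The **family** of a vertex in a directed graph consists of the vertex and its parents. A set is **ancestral** if it contains the parents of its members. The **moral graph** of an ancestral set joins two vertices when they belong to the family of one of its members. Disjoint sets $\mathbf X$ and $\mathbf Y$ are **d-separated** given a third disjoint set $\mathbf Z$ if $\mathbf Z$ separates them in the moral graph of the smallest ancestral set containing all three. Adapting Spirtes's term, I call a strongly connected component a **cyclegroup**.

A **continuous SEM** (structural equation model) on a finite directed graph has, for each vertex $W$, a real variable and an equation

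$$W=f_W(\mathbf{Parents}(W),\varepsilon_W),$$

subject to the following conditions.

1. The errors are jointly independent, with arbitrary distributions on standard Borel spaces.
2. Each $f_W$ is measurable, and for each value of $\varepsilon_W$ it is a bounded continuous function of the parents. The bound may depend on $\varepsilon_W$.
3. For almost all values of the errors, the equations have exactly one solution.

By Brouwer's theorem, any subset of the equations has a solution when the other variables are held fixed. Every solution of an ancestral subsystem therefore extends to the whole system. Hence ancestral subsystems also have almost surely unique solutions.[^1]

The **conditional mutual information** $I(\mathbf X;\mathbf Y\mid\mathbf Z)$ is the mutual information of the conditional distribution of $(\mathbf X,\mathbf Y)$, in bits, averaged over $\mathbf Z$. A mixture of $N$ product distributions has mutual information at most $\log_2N$, since its coordinates are independent given an $N$-valued variable.

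I use two further classical results. Call a continuous function on $Q=[-1,1]^2$ **red** if it is negative on the left side and positive on the right side. Call it **blue** if it is negative on the bottom side and positive on the top side.

- The Poincaré–Miranda theorem (Miranda, 1940): a red function and a blue function have a common zero.
- The strong differentiation theorem (Jessen, Marcinkiewicz and Zygmund, 1935): if $f$ is bounded and measurable on the plane, then for almost every $x$ the average of $|f-f(x)|$ over an axis-parallel rectangle containing $x$ tends to zero with the diameter of the rectangle. The ratio of the sides is unrestricted.

For bounded functions $\alpha_1,\alpha_2$ of $U$ and $\beta_1,\beta_2$ of $V$, the **tetrad difference** is the determinant of the $2\times2$ matrix $\operatorname{Cov}(\alpha_k,\beta_l)$. The first lemma is a version for measures of the fact that a non-negative matrix of rank two has non-negative rank two (Cohen and Rothblum, 1993).

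**Lemma 1:** Fix countable algebras generating the Borel sets of the ranges of $U$ and $V$. If all tetrad differences of indicators from these algebras vanish, then the distribution of $(U,V)$ is a mixture of at most two products.

*Proof.* If all the covariances vanish, $U$ and $V$ are independent. Otherwise choose indicators with $c=\operatorname{Cov}(\alpha_0,\beta_0)\ne0$, and put

$$f(U)=E[\beta_0\mid U]-E\beta_0,\qquad g(V)=(E[\alpha_0\mid V]-E\alpha_0)/c.$$

The hypothesis gives $\operatorname{Cov}(\alpha,\beta)=E[\alpha f]\,E[\beta g]$. So the joint distribution has density $1+fg$ with respect to the product of its marginals. Let $f_-<f_+$ be the essential infimum and supremum of $f$. Then $1+f_\pm g\ge0$ almost everywhere, and

$$1+fg=\frac{f-f_-}{f_+-f_-}(1+f_+g)+\frac{f_+-f}{f_+-f_-}(1+f_-g).\qquad\blacksquare$$

Below, "uniform" means uniform on $[0,1]$ unless another set is named. The next lemma is the continuous form of the familiar fact that a tournament with scores $0,\dots,n-1$ is transitive.

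**Lemma 2:** Let $u,u'$ be independent and identically distributed. Let $\prec$ be a measurable relation such that almost surely exactly one of $u'\prec u$ and $u\prec u'$ holds. If $r(u)=\Pr(u'\prec u\mid u)$ is uniform, then almost surely $u'\prec u$ if and only if $r(u')<r(u)$.

*Proof.* Let $L=\{r<s\}$. Both $\Pr(u\in L,\ u'\prec u)$ and $\Pr(u,u'\in L,\ u'\prec u)$ equal $s^2/2$. Hence $\Pr(r(u)<s\le r(u'),\ u'\prec u)=0$. Let $s$ range over the rationals. $\blacksquare$

**Lemma 3:** Let $f,g$ be uniform random variables, and let $c=1_E(f)$ for a measurable $E\subseteq[0,1]$. Suppose that, for an independent copy $(f',g',c')$, almost surely $c\ne c'$ implies $(f-f')(g-g')>0$. Then almost surely $c=1_E(g)$, and $1_E=c$ almost everywhere on the interval between $f$ and $g$.

*Proof.* Put $m_i(x)=\Pr(c=i,f\le x)$ and $n_i(x)=\Pr(c=i,g\le x)$, so that $m_0+m_1=n_0+n_1$. If $m_1(x)>n_1(x)$, then both $\{c=1,\ f\le x<g\}$ and $\{c=0,\ g\le x<f\}$ have positive probability. This contradicts the hypothesis. The reverse inequality is excluded in the same way. So $(c,f)$ and $(c,g)$ have the same distribution, and $c=1_E(g)$.

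On $\{c=1\}$ the hypothesis also gives $m_0(f)=n_0(g)=m_0(g)$ almost surely. Since $m_0(x)$ is the measure of $[0,x]\setminus E$, almost every point between $f$ and $g$ is in $E$. The case $c=0$ is symmetric. $\blacksquare$

## 3. TWO RANDOM EQUATIONS IN THE PLANE

**Theorem 1:** Let $U,V$ be independent random elements of standard Borel spaces. Let $H_U$ be a red function and $K_V$ a blue function, depending measurably on $U$ and $V$. Suppose that almost surely they have exactly one common zero $P$. Then for almost every $p$, the distribution of $(U,V)$ given $P=p$ is a mixture of at most two products.

The proof replaces $P$ by its ranks along the two zero sets. In these coordinates there is enough regularity for an integral form of the Jacobian calculation.

Attach independent uniform labels $\xi,\eta$ to break ties. Write $u=(U,\xi)$ and $v=(V,\eta)$, with distributions $\mu$ and $\nu$, and write $P=P(u,v)$. Say that $u'=(U',\xi')$ **lies before** $(p,\xi)$ if

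$$H_{u'}(p)>0,\quad\text{or}\quad H_{u'}(p)=0\text{ and }\xi'<\xi.$$

Write $u'<_vu$ if $u'$ lies before $(P(u,v),\xi)$. Define $v'<_uv$ in the same way from $K$ and $\eta$. The **rank coordinates** are

$$S=S(u,v)=\mu\{u':u'<_vu\},\qquad T=T(u,v)=\nu\{v':v'<_uv\}.$$

A combinatorial counterpart of the next lemma is known for red–blue pseudoline arrangements and unique sink orientations of grids (Felsner, Gärtner and Tschirschnitz, 2005; Gärtner, Morris and Rüst, 2008).

**Lemma 4:** For independent samples $u_1,\dots,u_m$ and $v_1,\dots,v_n$, the map

$$(i,j)\mapsto\big(\#\{i':u_{i'}<_{v_j}u_i\},\ \#\{j':v_{j'}<_{u_i}v_j\}\big)$$

is almost surely a bijection onto $\{0,\dots,m-1\}\times\{0,\dots,n-1\}$.

*Proof.* Fix $(k,l)$ in the target. The pointwise $(k+1)$-th largest of the $H_{u_i}$ is red, and the pointwise $(l+1)$-th largest of the $K_{v_j}$ is blue. Let $p$ be a common zero of these two functions.

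At most $k$ of the values $H_{u_i}(p)$ are positive, and at least $k+1$ are non-negative. Sorting the vanishing ones by label, we find $i$ such that $H_{u_i}(p)=0$ and exactly $k$ samples lie before $(p,\xi_i)$. Choose $j$ likewise. By uniqueness $p=P(u_i,v_j)$, so $(i,j)$ maps to $(k,l)$. A surjection between finite sets of equal size is a bijection. $\blacksquare$

This has three consequences.

**(R1)** Almost surely exactly one of $u'<_vu$ and $u<_vu'$ holds. This is the case $m=2$, $n=1$.

**(R2)** Almost surely, if $v,v'$ order $u,u'$ differently, then $u,u'$ order $v,v'$ alike. Otherwise $(u,v)$ and $(u',v')$ would have the same image when $m=n=2$.

**(R3)** $S$ is uniform given $v$, $T$ is uniform given $u$, and $(S,T)$ is uniform on the unit square. By exchangeability, the image of $(1,1)$ is uniform on the target, and when $n=1$ this holds conditionally on $v_1$. Let one or both sample sizes grow and apply the law of large numbers.

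By Lemma 2, almost surely

$$u'<_vu\iff S(u',v)<S(u,v). \tag{2}$$

Each statement in this section has a mirror image with the colors exchanged.

**Lemma 5:** Let $\Theta$ be independent of $u$, and let $r$ be a measurable function such that $r(\cdot,\theta)$ is uniform under $\mu$ for almost every $\theta$. Let $(P^*,\xi^*)$ be a random point and label. Suppose that almost surely, for $\mu$-almost every $u'$,

$$u'\text{ lies before }(P^*,\xi^*)\iff r(u',\Theta)<r(u,\Theta).$$

Then $H_u(P^*)=0$ almost surely.

*Proof.* Fix a countable base for the uniform topology on the continuous functions on $Q$. Given $\Theta$, the variable $r(u,\Theta)$ has no atoms. So almost surely, for every basic set $N$ containing $H_u$, the set $\{u':H_{u'}\in N\}$ has positive measure, and $r(u,\Theta)$ lies strictly between the essential infimum and supremum of $r(\cdot,\Theta)$ on it. Each such $N$ therefore contains a function that is non-negative at $P^*$ and a function that is non-positive there. Hence $H_u(P^*)=0$. $\blacksquare$

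**Lemma 6:** There are measurable functions $\sigma(u,t)$ and $\tau(v,s)$ with the following properties.

(a) Almost surely $S=\sigma(u,T)$ and $T=\tau(v,S)$. For almost all $t$ and $s$, the variables $\sigma(\cdot,t)$ and $\tau(\cdot,s)$ are uniform.

(b) For an independent $u'$, almost surely $S(u',v)<S$ if and only if $\sigma(u',T)<S$.

(c) $P$ is almost surely a function of $(S,T)$.

(d) For almost every $(u,v,s,t)$,

$$\big(1[S<s]-1[\sigma(u,t)<s]\big)\,\big(1[T<t]-1[\tau(v,s)<t]\big)=0. \tag{3}$$

*Proof.* (a) Draw a conditionally independent copy $u^*$ of $u$ given $(v,S)$, and put $P^*=P(u^*,v)$. By (2), Lemma 5 applies with $\Theta=v$ and $r=S$. So $H_u(P^*)=0=K_v(P^*)$, and $P^*=P$. Thus $P$ is almost surely a function of $(v,S)$. Symmetrically, $P=\rho(u,T)$ for a measurable $\rho$.

Write $u'<_tu$ if $u'$ lies before $(\rho(u,t),\xi)$, and put $\sigma(u,t)=\mu\{u':u'<_tu\}$. Then $S=\sigma(u,T)$. By (R3), $u$ is independent of $T$ and $S$ is uniform given $T$. So $\sigma(\cdot,t)$ is uniform for almost every $t$. Define $\tau$ symmetrically.

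(b) Fix a typical pair $u,u'$. On the space of $v$, put

$$f=T(u,v),\qquad g=T(u',v),\qquad c=1[u'<_vu].$$

Then $c=1_E(f)$ with $E=\{t:u'<_tu\}$. By (R2) and the mirror image of (2), Lemma 3 applies and gives $c=1_E(g)$. By (R1), also $1-c=1_{E'}(g)$ with $E'=\{t:u<_tu'\}$. So $E$ and $E'$ are complementary up to a null set. Lemma 2 now shows that for almost every $(u,u',t)$,

$$u'<_tu\iff\sigma(u',t)<\sigma(u,t).$$

Since $T(u,v)$ is uniform and independent of $(u,u')$, we may substitute it for $t$. Together with (2), this gives (b).

(c) Draw a conditionally independent copy $(u^*,v^*)$ of $(u,v)$ given $(S,T)$, with common zero $P^*$. By (2) and (b) for this copy, Lemma 5 applies with $\Theta=T$ and $r=\sigma$. So $H_u(P^*)=0$. Symmetrically $K_v(P^*)=0$, and hence $P^*=P$.

(d) Return to the application of Lemma 3 in (b). Its second conclusion says that, for almost every $(u,u',v,t)$ with $t$ between $T(u,v)$ and $T(u',v)$, the functions $S(\cdot,v)$ and $\sigma(\cdot,t)$ order $u,u'$ alike.

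For a typical fixed $(v,t)$, this is the hypothesis of Lemma 3 on the space of $u$, with

$$f=S(u,v),\qquad g=\sigma(u,t),\qquad c=1[T<t],\qquad E=\{s:\tau(v,s)<t\}.$$

So the second factor of (3) vanishes for almost every $s$ between $S$ and $\sigma(u,t)$. Outside that interval the first factor vanishes. $\blacksquare$

**Lemma 7:** For bounded $\alpha_1(u),\alpha_2(u),\beta_1(v),\beta_2(v)$, the tetrad difference conditional on $(S,T)$ is almost surely zero.

*Proof.* Assume that all four functions are bounded by 1. For bounded $\alpha(u)$ and $\beta(v)$, let $a(s,t)$, $b(s,t)$ and $m(s,t)$ be the conditional expectations of $\alpha$, $\beta$ and $\alpha\beta$ given $(S,T)=(s,t)$, in versions that obey the same bounds everywhere. Put

$$\varphi(s,t)=\int_0^sa(s',t)\,ds',\qquad \psi(s,t)=\int_0^tb(s,t')\,dt'.$$

Subscripts $k,l$ refer to $\alpha_k,\beta_l$. Thus $\varphi_k$ is 1-Lipschitz in $s$, and $\psi_l$ is 1-Lipschitz in $t$.

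By (R3) and Lemma 6(a), for almost every $t$ the image of the signed measure $\alpha\mu$ under $\sigma(\cdot,t)$ has density $a(\cdot,t)$. The mirror statement holds for $b$. In particular, almost everywhere,

$$\varphi(s,t)=\int\alpha\,1[\sigma(u,t)<s]\,d\mu,\qquad \psi(s,t)=\int\beta\,1[\tau(v,s)<t]\,d\nu. \tag{4}$$

*Step 1: an integral identity.* By Lemma 6(a,b) and the independence of $v$ and $S$, for almost every $(v,s)$,

$$\int\alpha(u)\,1[S(u,v)<s]\,d\mu(u)=\varphi(s,\tau(v,s)).$$

Multiply (3) by $\alpha\beta$, expand, and integrate over $(u,v)$, using this formula and its mirror image. For almost every $(s,t)$ the result is

$$\int_0^s\!\!\int_0^tm=\int_0^t(\varphi b)(s,t')\,dt'+\int_0^s(\psi a)(s',t)\,ds'-(\varphi\psi)(s,t).$$

Taking differences, for almost every rectangle $[s_0,s_1]\times[t_0,t_1]$,

$$\int_{s_0}^{s_1}\!\!\int_{t_0}^{t_1}m=\Big[\int_{t_0}^{t_1}\varphi b\,dt\Big]_{s_0}^{s_1}+\Big[\int_{s_0}^{s_1}\psi a\,ds\Big]_{t_0}^{t_1}-\sum_{i,j=0}^1(-1)^{i+j}(\varphi\psi)(s_i,t_j). \tag{5}$$

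The right side is unchanged when a constant is added to $\varphi$ or to $\psi$.

*Step 2: $\varphi$ and $\psi$ cannot both oscillate widely.* Take a typical rectangle as above. Let $h$ be the measure of the set of $u$ for which $\sigma(u,t_0)$ and $\sigma(u,t_1)$ lie on opposite sides of $[s_0,s_1]$. Let $h'$ be the measure of the set of $v$ for which $\tau(v,s_0)$ and $\tau(v,s_1)$ lie on opposite sides of $[t_0,t_1]$.

For almost all such $u$ and $v$, the point $(S,T)$ is in the rectangle. Indeed, suppose $S\notin[s_0,s_1]$. For one of the two values $t_j$, the first factor of (3) is then non-zero at both $(s_0,t_j)$ and $(s_1,t_j)$. The second factor takes different values at these two corners, so it cannot vanish at both. The argument for $T$ is symmetric.

Hence $hh'\le(s_1-s_0)(t_1-t_0)$, so either $h\le s_1-s_0$ or $h'\le t_1-t_0$. In the first case (4) and Lemma 6(a) give

$$|\varphi_k(s_0,t_1)-\varphi_k(s_0,t_0)|\le h+2(s_1-s_0)\le3(s_1-s_0).$$

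The second case gives the corresponding bound for $\psi_l$.

Now let $R=I\times J$ be a product of dyadic intervals with left endpoints $s_I,t_J$. By the Lipschitz bounds, for almost all $s_0,s_1\in I$ and $t_0,t_1\in J$,

$$\max_k|\varphi_k(s_I,t_1)-\varphi_k(s_I,t_0)|\le5|I|\quad\text{or}\quad\max_l|\psi_l(s_1,t_J)-\psi_l(s_0,t_J)|\le5|J|.$$

The two alternatives involve disjoint sets of variables, so one of them holds almost everywhere. Let $\operatorname{sd}_R$ denote standard deviation under the uniform distribution on $R$, and put

$$\Delta_1(R)=\max_k\frac{\operatorname{sd}_R\varphi_k}{|I|},\qquad \Delta_2(R)=\max_l\frac{\operatorname{sd}_R\psi_l}{|J|}.$$

Another use of the Lipschitz bounds gives $\min(\Delta_1(R),\Delta_2(R))\le7$ for every $R$.

*Step 3: choosing the shape of the rectangle.* Fix a point $x$ at which strong differentiation holds for all $a_k,b_l,m_{kl}$. Require also that its coordinates be Lebesgue points of the countably many functions $\psi_l(\cdot,t_J)$ and $\varphi_k(s_I,\cdot)$, respectively. Almost every $x$ qualifies.

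Consider the dyadic rectangles containing $x$ with both sides at most $2^{-n}$. If $I$ is fixed and $J$ shrinks, then $\limsup\Delta_1\le1$. If $J$ is fixed and $I$ shrinks, then $\limsup\Delta_2\le1$. Any two of these rectangles are connected by steps that halve or double one side. By Step 2, there are two rectangles at most one step apart, one with $\Delta_1\le7$ and one with $\Delta_2\le7$.

Passing to half of a rectangle multiplies each $\Delta_i$ by at most $2\sqrt2$. So the smaller of the two rectangles, call it $R_n$, has $\Delta_1,\Delta_2\le21$.

*Step 4: the limit.* Subtract the constant $a_k(x)$ from $\alpha_k$ and the constant $b_l(x)$ from $\beta_l$. This increases each $\Delta_i$ by at most 1. It makes $a_k(x)=b_l(x)=0$, and it makes $m_{kl}(x)$ the conditional covariance.

Map $R_n=I\times J$ affinely onto the unit square. Subtract from $\varphi_k$ and $\psi_l$ their means over $R_n$, and divide them by $|I|$ and $|J|$ respectively. Identity (5) and the relations $\partial_s\varphi_k=a_k$, $\partial_t\psi_l=b_l$ are preserved. As $n\to\infty$, the rescaled $\varphi_k,\psi_l$ are bounded in $L^2$, while $a_k\to0$, $b_l\to0$ and $m_{kl}\to m_{kl}(x)$ in $L^2$.

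Choose $s_0,t_0$ uniformly in $(0,1/3)$ and $s_1,t_1$ uniformly in $(2/3,1)$, independently. By the Cauchy–Schwarz inequality, the bracketed terms in (5) tend to zero in probability. So do the differences $\varphi_k(s_1,t_j)-\varphi_k(s_0,t_j)$ and $\psi_l(s_i,t_1)-\psi_l(s_i,t_0)$. The corner values themselves are bounded in probability. With

$$F_k=\varphi_k(s_0,t_1)-\varphi_k(s_0,t_0),\qquad G_l=\psi_l(s_1,t_0)-\psi_l(s_0,t_0),$$

identity (5) therefore gives

$$m_{kl}(x)+\frac{F_kG_l}{(s_1-s_0)(t_1-t_0)}\longrightarrow0\quad\text{in probability.}$$

So the matrix $(m_{kl}(x))$ is a limit of matrices of rank at most one, and its determinant is zero. $\blacksquare$

*Proof of Theorem 1.* Let $D=\{p:\Pr(H_U(p)=0)>0\}$, and define $D'$ likewise from $K$. For almost every $V$, the zeros of $K_V$ in $D$ are exactly the atoms of $P$ given $V$. At such a point $p$, the events $\{P=p\}$ and $\{H_U(p)=0\}$ agree almost surely. So on $\{P\in D\}$, the distribution of $U$ given $V$ and $P=p$ is its distribution given $H_U(p)=0$. This does not involve $V$, so $U$ and $V$ are conditionally independent there. The same holds on $\{P\in D'\}$.

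Outside $D\cup D'$ ties have probability zero, so $(S,T)$ is a function of $P$. By Lemma 6(c), conditioning on $P$ and conditioning on $(S,T)$ agree on this event. Apply Lemma 7 to the countably many choices of indicators in Lemma 1, and then apply Lemma 1. $\blacksquare$

## 4. MODELS WITH TWO CONDITIONING VARIABLES IN A CYCLEGROUP

**Theorem 2:** In a continuous SEM, let $\mathbf X$ and $\mathbf Y$ be d-separated given $\mathbf Z$. Suppose that no cyclegroup contains more than two members of $\mathbf Z$, and that $k$ cyclegroups contain exactly two. Then for almost every value of $\mathbf Z$, the conditional distribution of $(\mathbf X,\mathbf Y)$ is a mixture of at most $2^k$ products. In particular,

$$I(\mathbf X;\mathbf Y\mid\mathbf Z)\le k.$$

For every $k$, the constant in this inequality is best possible.

*Proof.* Restrict the model to the smallest ancestral set containing $\mathbf X\cup\mathbf Y\cup\mathbf Z$. By d-separation, this set can be partitioned into $\mathbf A\supseteq\mathbf X$, $\mathbf B\supseteq\mathbf Y$ and $\mathbf Z$ so that no family meets both $\mathbf A$ and $\mathbf B$.

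Divide the equations into a first group involving only $\mathbf A\cup\mathbf Z$ and a second involving only $\mathbf B\cup\mathbf Z$. Let $U$ and $V$ be the errors of the two groups. They are independent. Almost surely $\mathbf A$ is determined by $(U,\mathbf Z)$, since another solution of the first group with the same $\mathbf Z$ would give another solution of the system. Likewise $\mathbf B$ is determined by $(V,\mathbf Z)$. So it suffices to prove the claim for $(U,V)$.

List the cyclegroups $\mathbf C_1,\mathbf C_2,\dots$ with ancestors first, and condition on the sets $\mathbf Z\cap\mathbf C_i$ in turn. Fix a typical value $z$ of the earlier conditioning variables, and suppose the conditional distribution of $(U,V)$ is a finite mixture of products. Anything that holds almost surely under the mixture holds almost surely under each component of positive weight. We may therefore treat the components separately, and assume that $U$ and $V$ are independent.

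Let $R_U$ be the set of values of $\mathbf Z\cap\mathbf C_i$ that, together with $z$, extend to a solution of the first-group equations for $\mathbf C_1\cup\dots\cup\mathbf C_i$. Define $R'_V$ likewise for the second group. These sets are closed, by boundedness and continuity. Almost surely their intersection is a single point, the actual value of $\mathbf Z\cap\mathbf C_i$.

Suppose first that all the equations for $\mathbf Z\cap\mathbf C_i$ are in one group, say the first. Hold the earlier variables at their actual values. Brouwer's theorem then shows that $R'_V$ is the whole space, so $R_U$ is a single point. We are conditioning on a function of $U$, and a product remains a product.

In the remaining case $\mathbf Z\cap\mathbf C_i=\{Z_1,Z_2\}$, with the equation for $Z_1$ in the first group and that for $Z_2$ in the second. Identify $\mathbb R^2$ with the interior of $Q$ by applying $\tanh$ to each coordinate. The closure $\bar R_U$ misses the left and right sides of $Q$, because $f_{Z_1}$ is bounded. Similarly $\bar R'_V$ misses the top and bottom. So the closures still meet in exactly one point.

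The set $\bar R_U$ separates the left side from the right. Otherwise some path joins these sides and avoids $\bar R_U$. Shrinking it slightly toward the center gives a path $\gamma=(\gamma_1,\gamma_2):[0,1]\to\mathbb R^2$ that avoids $R_U$, with $\gamma_1(0)<\inf f_{Z_1}$ and $\gamma_1(1)>\sup f_{Z_1}$. Hold the earlier variables at their actual values. Let $x$ stand for the variables in $\mathbf A\cap\mathbf C_i$, and $f$ for their right-hand sides. Writing $[\cdot]$ for truncation to $[0,1]$, consider

$$(r,x)\mapsto\big([\,r-\gamma_1(r)+f_{Z_1}(x,\gamma(r))\,],\ f(x,\gamma(r))\big).$$

This map has a fixed point by Brouwer's theorem. The endpoint inequalities exclude $r=0$ and $r=1$. So $\gamma(r)\in R_U$ at the fixed point, a contradiction.

Define $H_U(p)=-\operatorname{dist}(p,\bar R_U)$ on the component of $Q\setminus\bar R_U$ containing the left side, and $H_U(p)=\operatorname{dist}(p,\bar R_U)$ elsewhere. This is a red function with zero set $\bar R_U$. Construct a blue $K_V$ in the same way. By Theorem 1, conditioning on $(Z_1,Z_2)$ turns each product into a mixture of at most two. This happens at most $k$ times, which proves the bound.

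For sharpness, let $0<\delta<1/2$, and let $\Lambda(z)$ be the distance from $z$ to the nearest multiple of $2\delta$. On the graph of (1), take

$$Z_1=X\Lambda(Z_2)+\varepsilon_1,\qquad Z_2=Y\Lambda(Z_1)+\varepsilon_2,$$

with $X,Y$ fair signs and $\varepsilon_1,\varepsilon_2$ uniform. To meet condition 2, truncate $X$ and $Y$ to $[-1,1]$ on the right-hand sides. The function $z-X\Lambda(Y\Lambda(z)+\varepsilon_2)$ is continuous, non-decreasing and onto. So the solution is unique for all but countably many $\varepsilon_1$.

By change of variables, the density of $(Z_1,Z_2)$ given $(X,Y)$ on $[\delta,1-\delta]^2$ is almost everywhere

$$1-XY\Lambda'(z_1)\Lambda'(z_2)\in\{0,2\}.$$

On this square the marginal density is 1, and conditionally $X$ is a fair sign while $XY$ is determined. Hence $I(X;Y\mid Z_1,Z_2)\ge(1-2\delta)^2$. Take $k$ independent copies and let $\delta\to0$. $\blacksquare$

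Theorem 2 gives equality constraints where the collapsed graph gives none. In a continuous SEM with the graph of (1), divide the ranges of $X$ and $Y$ into three classes each. The resulting $3\times3$ table of probabilities given $(Z_1,Z_2)$ is almost surely singular.

Boundedness cannot simply be omitted from the statement about mixtures. In (1) the conditional density has the form $p(x)q(y)|1-xy|$, with $p$ and $q$ positive.[^2] The functions $y\mapsto|1-xy|$, $x\ne0$, have their corners at different points and are linearly independent. So this distribution is not a finite mixture of products.

## 5. A MODEL WITH THREE CONDITIONING VARIABLES IN A CYCLEGROUP

**Theorem 3:** There is a continuous SEM with variables $X,Y,L,Z_1,Z_2,Z_3$ such that, for $\mathbf Z=\{Z_1,Z_2,Z_3\}$:

(i) $X$ and $Y$ are d-separated given $\mathbf Z$;

(ii) $X$ is almost surely a function of $(Y,\mathbf Z)$;

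(iii) the distribution of $X$ given $\mathbf Z$ almost surely has no atoms.

Consequently $I(X;Y\mid\mathbf Z)=\infty$. Moreover, for almost all errors, simultaneous iteration of the equations converges to the solution from every starting point.

In the construction, $Y$ encodes a schedule for an infinite tree of jobs, and $X$ selects a branch of the tree. The loop finds the moment at which that branch is being executed. The variables in $\mathbf Z$ record which jobs have started and which have finished. They do not reveal which unfinished jobs are being executed and which have been interrupted.

### 5.1 The schedule

There is a **job** for every finite binary word $w$. It requires total time $2^{-|w|}$ and consists of the two jobs $w0$ and $w1$. For each $w$, independently, draw a fair bit $d_w$ and a uniform $a_w$. These variables form the **schedule**. To execute $w$, do the fraction $a_w$ of the child $wd_w$, then all of the other child, and then the rest of $wd_w$. The job for the empty word runs from time 0 to time 1.

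The **level** $x_w(t)$ is the fraction of $w$ completed at time $t$. If $x_w(t)=x$ and $a_w=a$, the levels of $wd_w$ and of the other child are

$$(2x,\,0)\ \text{ if }2x\le a,\qquad (a,\,2x-a)\ \text{ if }a\le2x\le a+1,\qquad (2x-1,\,1)\ \text{ if }2x\ge a+1.$$

A job is **open** when its level is strictly between 0 and 1. It **branches** when both its children are open.

Draw a uniform time $t$ independently of the schedule. Almost surely there is a unique infinite word $\omega$ all of whose prefixes are being executed at $t$.

**Lemma 8:**

(a) $\omega$ is a sequence of independent fair bits, independent of the schedule.

(b) Almost surely, the starting and finishing times of the prefixes of $\omega$ converge to $t$.

(c) Given all the levels $x_w(t)$, the distribution of $\omega$ almost surely has no atoms.

*Proof.* Part (a) holds because $w$ is executed for total time $2^{-|w|}$ under every schedule.

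Suppose the level of $w$ is uniform and independent of $(d_w,a_w)$. With probability $1/2$ the job branches, and the levels of its children are then independent and uniform. Otherwise only $wd_w$ is open. The first and third cases above contribute densities $(1-y)/2$ and $y/2$ for its level $y$, so this level is again conditionally uniform.

A specified child is thus open with probability $3/4$, and given that it is open its level is uniform. By induction, a fixed word of length $n$ is open at a uniform time with probability $(3/4)^n$. This is the expected time from its start to its finish. By (a), the same expectation holds for the prefix of $\omega$ of length $n$. These nested intervals contain $t$, which proves (b).

In both the branching and the non-branching case, the child being executed has a uniform level. By induction, the successive prefixes of $\omega$ branch independently, each with probability $1/2$. So infinitely many of them branch.

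Now fix $w$. When $w$ branches at $t$, replace $(d_w,a_w)$ by $(1-d_w,\,2x_w(t)-a_w)$, and otherwise change nothing. The level $x_w(t)$ depends only on $t$ and the parameters of the proper prefixes of $w$. Given these, the change in $a_w$ is a reflection of the interval of values for which $w$ branches. So the transformation preserves the joint distribution of $t$ and the schedule.

It also preserves every level at time $t$. If $w$ is a branching prefix of $\omega$, it flips the next letter of $\omega$. Therefore, given the levels, the two children of a branching job are equally likely to be prefixes of $\omega$. The conditional probability of the prefixes of $\omega$ is halved infinitely often, which proves (c). $\blacksquare$

### 5.2 The equations

Put $\lambda_n=9\cdot10^{-n}$ for $n\ge1$, so that $\sum\lambda_n=1$. Let $M$ be the compact set of sequences $y\in[0,1]^{\mathbb N}$ with at most one coordinate outside $\{0,1\}$. Define the continuous map

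$$\iota(y)=\sum_n\lambda_ny_n\,(1,n,n^2)\in\mathbb R^3.$$

The next lemma is where the third dimension is used. It is an explicit instance of the Menger–Nöbeling embedding of one-dimensional spaces in $\mathbb R^3$, by the standard device of the moment curve.

**Lemma 9:** $\iota$ is one-to-one on $M$, and so has a continuous inverse on $\iota(M)$.

*Proof.* Suppose $\iota(y)=\iota(y')$, and put $e=y-y'$. Then $\sum\lambda_ne_np(n)=0$ for every polynomial $p$ of degree at most two. Choose $i\ne j$ so that $e_n\in\{-1,0,1\}$ for $n\notin\{i,j\}$, and take $p(n)=(n-i)(n-j)$.

Suppose $k$ is the least index outside $\{i,j\}$ with $e_k\ne0$. We have $|p(k+r)|\le(1+r)^2|p(k)|$, and $\sum_{r\ge1}10^{-r}(1+r)^2<1$. So the $k$-th term outweighs all the others, a contradiction. Thus $e$ vanishes outside $\{i,j\}$. Taking $p(n)=n-j$ and $p(n)=n-i$ gives $e=0$. $\blacksquare$

*Proof of Theorem 3.* Number the **events** "$w$ starts" and "$w$ finishes" by the positive integers in a fixed way, and write $w^-$ and $w^+$ for their numbers. A schedule defines a linear order $\prec$ on these numbers, by time of occurrence, with ties broken by number.

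For any linear order $\prec$ on the positive integers and any $h\in[0,1]$, put

$$y_n(h,\prec)=\Big[\frac{h-\sum_{m\prec n}\lambda_m}{\lambda_n}\Big],$$

where the brackets again denote truncation to $[0,1]$. This is jointly continuous when orders are given the product topology. The coordinates rise from 0 to 1 on disjoint open intervals of total length 1. Hence $y(h,\prec)\in M$ and $\sum\lambda_ny_n(h,\prec)=h$.

With $c_w=\min(\lambda_{w^-},\lambda_{w^+})$, define the continuous function

$$\Phi(\omega,y)=\sum_{w\text{ a prefix of }\omega}c_w\,(y_{w^-}+y_{w^+}-1).$$

The space of infinite binary words is homeomorphic to a compact subset of the line. So is its product with the space of linear orders. Using these identifications, let $\varepsilon_X$ encode $\omega$, and let $\varepsilon_Y$ encode $\prec$ together with the binary digits of the schedule. They are independent by Lemma 8(a). The other errors are constant. The equations are

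$$\begin{aligned}
X&=\varepsilon_X,\qquad Y=\varepsilon_Y,\qquad L=[Z_1],\\
Z_2&=\sum_n n\,\lambda_n\,y_n([Z_1],\prec_Y),\\
Z_3&=\sum_n n^2\lambda_n\,y_n([Z_1],\prec_Y),\\
Z_1&=\big[\,L-\Phi\big(\omega_X,\ \iota^{-1}(L,Z_2,Z_3)\big)\,\big].
\end{aligned}$$

The last three right-hand sides are bounded and continuous on closed sets. Extend them to all real arguments by Tietze's theorem, keeping the last in $[0,1]$.

The neighbors of $Y$ in the moral graph are $Z_1,Z_2,Z_3$, which gives (i).

In any solution, $Z_1=h\in[0,1]$ and $(L,Z_2,Z_3)=\iota(y(h,\prec))$. The system therefore reduces to

$$h=[\,h-F(h)\,],\qquad F(h)=\Phi(\omega,y(h,\prec)).$$

The function $F$ is non-decreasing, and it is 1-Lipschitz by the choice of $c_w$.

Almost surely no event occurs exactly at $t$. Let $h^*$ be the sum of $\lambda_n$ over the events before $t$. Then $y(h^*,\prec)$ is the indicator of those events. Every prefix of $\omega$ has started and not finished, so $F(h^*)=0$.

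If $h>h^*$, some event $n$ later than $t$ has $y_n(h,\prec)>0$. By Lemma 8(b), some prefix $w$ of $\omega$ finishes strictly before that event. So $y_{w^+}(h,\prec)=1$ and $F(h)>0$. Symmetrically, $F(h)<0$ for $h<h^*$.

Thus $h\mapsto h-F(h)$ moves every $h\ne h^*$ strictly toward $h^*$ without passing it. So $h^*$ is the only solution, and by continuity all orbits converge to it. After an initial update, every two simultaneous updates of the full system apply this map to $Z_1$. This proves the assertion about iteration.

At the solution, $\mathbf Z=\iota(y(h^*,\prec))$. It is a function of the levels at time $t$, since these show which jobs have started and finished. So (iii) follows from Lemma 8(c).

By Lemma 9, $\mathbf Z$ determines which jobs have started. By Lemma 8(b), $t$ is the supremum of their starting times, which $Y$ supplies. The schedule and $t$ determine $\omega$, which proves (ii).

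Finally, by (ii), $I(X;Y\mid\mathbf Z)$ is at least the conditional entropy given $\mathbf Z$ of the first $n$ letters of $\omega$. By (iii) this tends to infinity. $\blacksquare$

## 6. CONCLUSION

For feedback models with independent errors, bounded continuous equations and an almost surely unique solution, the supremum of the conditional mutual information between d-separated sets is zero when there is at most one conditioning variable, one bit when there are two, and infinite when there are three.

Several questions remain. The model of Theorem 3 has no joint density, and I have not shown that its solution stays unique when some of its variables are held fixed. Does either additional requirement restore a finite bound for three conditioning variables? Unbounded models such as (1) need not yield finite mixtures. Do they still obey the one-bit bound if they are continuous and uniquely solvable? Finally, can the vanishing tetrad differences behind Theorem 2 be tested well enough, with continuous conditioning variables, to distinguish cyclic graphs that have the same collapsed graph?

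## References

Boeken, P. and Mooij, J. (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

Bongers, S., Forré, P., Peters, J. and Mooij, J. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.

Cohen, J. and Rothblum, U. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications* 190.

Felsner, S., Gärtner, B. and Tschirschnitz, F. (2005). Grid orientations, (d, d+2)-polytopes, and arrangements of pseudolines. *Discrete and Computational Geometry* 34.

Forré, P. and Mooij, J. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Gärtner, B., Morris, W. and Rüst, L. (2008). Unique sink orientations of grids. *Algorithmica* 51.

Jessen, B., Marcinkiewicz, J. and Zygmund, A. (1935). Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* 25.

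Koster, J. (1996). Markov properties of nonrecursive causal models. *Annals of Statistics* 24.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana* 3.

Neal, R. (2000). On deducing conditional independence from d-separation in causal graphs with feedback. *Journal of Artificial Intelligence Research* 12.

Pearl, J. and Dechter, R. (1996). Identifying independencies in causal graphs with feedback. *Uncertainty in Artificial Intelligence* 12.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *Uncertainty in Artificial Intelligence* 11. arXiv:1302.4982.

[^1]: Probability spaces are taken to be complete. Sets defined below by the existence of a solution, or of a representation as a finite mixture, are analytic and hence measurable. The connected components used in Section 4 can be tested with countably many polygonal paths, so the functions built from them are measurable as well.

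[^2]: The factor $|1-xy|$ is printed inverted in Spirtes (1995). His conclusion is unaffected.
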